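# A Tits Alternative for Spatial Induction Heads: Which Lattices Admit Compact Positional Addressing

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial induction head finds the neighbors of a cell through a learned positional table. On a $d$-dimensional torus, $2d$ Fourier coordinates serve every neighborhood and every volume. We determine how far this extends beyond the torus. For a lattice given by a finitely generated group of complex matrices, we study the table width needed to address all offsets of radius $R$ on large periodic grids. The width is at most polynomial in $R$ if the group is virtually solvable, and exponential otherwise. If the matrices have algebraic entries, the width is either bounded or exponential. Some lattices with exponentially large neighborhoods can therefore be addressed at constant width, while hyperbolic lattices cannot. On trees and tilings of the hyperbolic plane, we show that the exact order is the square root of the neighborhood size, even if a fixed ReLU network of any size computes the scores. All lower bounds allow infinite precision and arbitrarily small margins.

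## 1 Introduction

The *spatial induction head* of Kazemian, Xu, Thickstun and Dean (2026) explains how a transformer can learn a cellular automaton in context. One layer gathers the neighbors of each cell, and a second layer matches the gathered pattern against earlier ones. Geometry enters only through the gather. There, each head must find one neighbor using a positional table that all heads share. On a $d$-dimensional torus, Kazemian et al. do this with $2d$ spatial coordinates, and they propose the circuit as a framework for more general spatial data.

For a fixed neighborhood, independence from the volume is easy on any grid, since each cell can store the names of its neighbors. The stronger property of the torus is that the width does not grow with the neighborhood. One small table serves every head and every choice of parents.

This leaves two questions. Which other geometries have this property? When it fails, how wide must the table be? Fourier features suggest that the answer depends on commutativity, and stored names suggest that it depends on the growth of balls. We show that the dividing line is solvability, as in the alternative of Tits (1972).

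**Contributions.** Let $B_R$ be the set of offsets of radius at most $R$.

- **Classification:** For complex matrix groups, the width is polynomially bounded exactly when the group is virtually solvable. Otherwise it is exponential (Theorem 4).
- **Constructions beyond Fourier features:** Virtually solvable groups with algebraic entries have bounded width, although translation-invariant scores cannot achieve this in general.
- **Nonlinear queries:** For groups with algebraic entries, a query network of bounded size exists in exactly the same cases (Theorem 5).
- **An exact rate:** On trees and hyperbolic tilings, storing names out to half the radius is optimal up to a constant (Theorem 6).

| Lattice | Size of $B_R$ | Width |
|---|---|---|
| $\mathbb Z^d$ (Kazemian et al.) | polynomial | $\le 2d$ |
| Heisenberg | polynomial | $O(1)$ |
| Sol, Baumslag–Solitar $BS(1,2)$ | exponential | $O(1)$ |
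| $\mathbb Z\wr\mathbb Z$ | exponential | $R^{O(1)}$ |
| Free groups, hyperbolic tilings | exponential | $\Theta(\sqrt{\lvert B_R\rvert})$ |
| Any complex matrix group that is not virtually solvable | exponential | $e^{\Theta(R)}$ |

## 2 Related work

**Attention and sign rank.** Polynomial embeddings realize sparse patterns in dimension proportional to their sparsity (Alon, Frankl and Rödl, 1985; Sanford, Hsu and Telgarsky, 2023). We use that device, as well as the counting method of the former paper. Forster (2002) bounded sign rank from below by rescaling vectors. Alon, Moran and Yehudayoff (2016) applied his bound to expanders, which constrains a single head that attends to a whole neighborhood. In our problem each head realizes a permutation, which alone needs only two coordinates. The obstruction comes from sharing the table.

**Networks for group composition.** Networks trained on the multiplication table of a finite group are known to use its representations (Chughtai, Chan and Nanda, 2023; Shutman, Louidor and Tessler, 2025; Marchetti et al., 2026). That setting uses all offsets of one finite group. We fix a local set of offsets and let the grid grow.

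**Covers of bounded multiplicity.** The geometric input to our bounded construction is a form of finite asymptotic dimension. For polycyclic groups it is known in substance (Finn-Sell and Wu, 2015; Conley et al., 2023). We give a direct proof that also yields our polynomial bound. It combines random clustering (Linial and Saks, 1993), the local lemma as used by Gupta, Krauthgamer and Lee (2003), and the locality of random greedy algorithms (Nguyen and Onak, 2008).

**Expansion.** Our exponential bound uses the expansion theorem of Salehi Golsefidy and Varjú (2012) and the multiplicity argument of Sarnak and Xue (1991). A square-root rate like ours appears for mutual information on trees in Gerencsér and Harangi (2019).

## 3 Lattices and the routing problem

### 3.1 Periodic grids

**Definition 1 (Lattice and grid).** A *lattice* is an infinite, residually finite group $\Gamma$ with a finite generating set $S=S^{-1}\ni 1$. Its elements are *offsets*, and $B_R=S^R$. A *grid* is a finite set $X$ of cells with a transitive right action of $\Gamma$. Its *period* is the least word length of an offset $g\ne1$ that fixes some cell.

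A cellular automaton with neighborhood $g_1,\dots,g_k$ updates $x$ from the states of $xg_1,\dots,xg_k$. Residual finiteness says that grids of arbitrarily large period exist. By Mal'cev's theorem it holds for all finitely generated matrix groups. A group is *virtually solvable* if it has a solvable subgroup of finite index.

*Example.* The torus $\mathbb Z_{W_1}\times\dots\times\mathbb Z_{W_d}$ is a grid for $\mathbb Z^d$, with period $\min_j W_j$.

### 3.2 Positional width

**Definition 2 (Addressing).** A *table of width $r$* assigns vectors $a_x,c_x\in\mathbb R^r$ to each cell. It *addresses* an offset $g$ if some matrix $M_g$ satisfies
$$
\langle M_ga_x,c_{xg}\rangle>\langle M_ga_x,c_z\rangle\qquad\text{for all }x\text{ and all }z\ne xg. \tag{1}
$$
Let $w(X,R)$ be the least width of a table that addresses all of $B_R$, and put
$$
w_\Gamma(R)=\lim_{L\to\infty}\ \sup\{w(X,R):X\text{ has period at least }L\}.
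$$

The matrix $M_g$ is the query–key product of one head. Scaling it concentrates the softmax on $xg$. Concatenating $a_x$ and $c_x$ shows that $r$ agrees with the usual positional width up to a factor of two. The table and the matrices may depend on both $X$ and $R$.

**Proposition 3 (Two baselines).**

1. Every grid satisfies $w(X,R)\le2|B_{\lceil R/2\rceil}|$.
2. If $\Gamma\le GL_n(\mathbb R)$, then the infinite lattice itself has a table of width $n+1$ that addresses every offset.

*Proof.* For (1), give the cells distinct unit vectors $p(x)\in\mathbb R^2$, and let $a_x=c_x=(p(xh))_{h\in B_{\lceil R/2\rceil}}$. For $g=h_1h_2^{-1}$, use the score $\langle p(xh_1),p(zh_2)\rangle$.

For (2), choose a row vector $v$ fixed by no $g\ne1$. It exists because countably many proper subspaces cannot cover $\mathbb R^n$. Use the score $2\langle vxg,vz\rangle-\|vz\|^2$. ∎

For matrix groups, any growth in width is therefore caused by the periodic boundary.

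## 4 Positional Width: Constructions and Optimality

Constants may depend on $\Gamma$ and $S$, but not on $R$.

### 4.1 The alternative

**Theorem 4 (Tits alternative for positional width).** Let $\Gamma\le GL_n(\mathbb C)$ be a lattice.

1. If $\Gamma$ is virtually solvable, then $w_\Gamma(R)\le R^C$ for $R\ge2$. If its entries are also algebraic, then $w_\Gamma(R)\le C$ for all $R$.
2. Otherwise $ce^{cR}\le w_\Gamma(R)\le e^{CR}$ for $R\ge1$.

Conclusion (2) holds for every lattice with a finite-dimensional complex representation whose image is not virtually solvable.

The bounded case includes all virtually polycyclic groups, since these embed in $GL_n(\mathbb Z)$.

*Example.* Consider the Heisenberg group modulo a prime $p$. A translation-invariant score $f(x^{-1}z)$ with a unique maximizer has rank at least $p$, because every representation of smaller dimension is trivial on the center. Theorem 4 gives constant width once $p$ is large compared with $R$.

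**Proof sketch.** For (1), each cell records its coordinates relative to a nearby anchor. Solvability lets us choose anchors so that each neighborhood uses few of them. A key then needs to recognize only a few descriptions of itself.

For (2), we rescale queries and key differences so that their directions are evenly spread. Condition (1) then forces a correlation of size $r^{-O(1)}$ between $x$ and $xg$. On congruence grids, all such correlations decay exponentially in $R$. Appendices B–E give the proofs.

*Remark.* These tables can replace the Fourier features in a spatial induction head. A token stores $a_x$, $c_x$, the vector $a_{x^+}$ of the next cell in the stream, and a constant number of time coordinates. Two heads per offset gather the parents of $x$ and $x^+$. The matching layer of Kazemian et al. does not use the geometry.

### 4.2 Nonlinear queries

A *query network* replaces $M_ga_x$ in (1) by $F(a_x,b_g)\in\mathbb R^r$, where $b_g$ holds all real parameters. The map $F$ is computed using arithmetic, exponentials and comparisons, which covers ReLU and softmax units. Its *size* counts inputs, outputs and operations.

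**Theorem 5 (Query networks).** Suppose the lattice $\Gamma$ has a finite-dimensional complex representation whose image is not virtually solvable. For each $R$, there are grids of arbitrarily large period on which every query network addressing $B_R$ has size at least $cR^c$.

### 4.3 The square-root law

**Theorem 6 (Trees and hyperbolic tilings).** Suppose $\Gamma$ has a finite-index subgroup that is either a nonabelian free group or the fundamental group of a closed orientable surface of genus at least two. Then
$$
w_\Gamma(R)=\Theta\big(\sqrt{|B_R|}\big).
$$
The lower bound on $r$ holds, with the same constant, for scores $\Psi(a_x,b_g,c_z)$ given by any semialgebraic function $\Psi$. The function may depend on $R$ but not on the grid. Its parameters $b_g$ may depend on both.

**Proof sketch.** Choose a fraction $O(1/|B_{R/2}|)$ of the cells so that most cells are close to a chosen one. The table entries at the chosen cells determine most of the grid. A narrow table would thus describe fewer grids than exist. Appendix F gives the proof.

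## 5 Conclusion

For lattices of algebraic matrices, a positional table of bounded width serves every radius exactly when the lattice is virtually solvable. In all other cases the width is exponential.

The results have definite limits. The lower bounds concern worst-case grids and a single gather layer whose top score falls on the target. The constructions require a period that is large in terms of $R$. For solvable groups with transcendental entries, we do not know whether the polynomial bound can be replaced by a constant. We make no claim about training.

## A Roadmap and quoted results

Part I proves Theorem 4(1). Part II proves Theorems 4(2) and 5. Part III proves Theorem 6. The parts are independent, and they use the following published results.

**(Q1) Lovász local lemma.** Suppose each of finitely many events has probability at most $\varepsilon$ and is mutually independent of all but at most $D-1$ others. If $eD\varepsilon\le1$, then with positive probability none occurs.

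**(Q2) Linear groups** (Tits, 1972; Wehrfritz, 1973).

- A connected solvable algebraic subgroup of $GL_n(\mathbb C)$ is triangularizable.
- A subgroup of $GL_n(\mathbb C)$ that is not virtually solvable contains a nonabelian free group.
- There is a constant $J_n$ such that every virtually solvable subgroup has a triangularizable subgroup of index at most $J_n$, and every locally finite subgroup has an abelian subgroup of index at most $J_n$.
- A subgroup of $GL_n(\mathbb F_p)$ of order prime to $p$ embeds in $GL_n(\mathbb C)$.

**(Q3) Expansion** (Salehi Golsefidy and Varjú, 2012). Let a finite symmetric set generate a subgroup of $GL_m(\mathbb Q)$ whose Zariski closure is connected and perfect. There is $\eta\in(0,1)$ such that, for all large primes $p$, the lazy random walk on its reduction modulo $p$ has all nontrivial eigenvalues in $[0,\eta]$.

**(Q4) Small representations** (Feit and Thompson, 1961). A finite subgroup of $GL_D(\mathbb C)$ with $D<(p-1)/2$ has an abelian normal Sylow $p$-subgroup.

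**(Q5) Sign patterns** (Pollack and Roy, 1993). For $m\ge\nu\ge2$, any $m$ real polynomials of degree at most $d$ in $\nu$ variables have at most $(Cdm/\nu)^\nu$ sign patterns.

**(Q6) Covering numbers** (Anthony and Bartlett, 1999, Theorem 8.14; Haussler, 1995). Consider functions $f_b$ with values in $[-1,1]$ and $t$ real parameters $b$. Suppose $f_b(a)>\tau$ can be decided by $t$ arithmetic operations, exponentials and comparisons. The class then has pseudo-dimension $t^{O(1)}$. In $L^1$ of any probability measure, it has an $\varepsilon$-net of size $(C/\varepsilon)^{t^{O(1)}}$.

---

**PART I — SOLVABLE LATTICES**

## B From local coordinates to positional tables

An *unrolling* of a grid is a map $\sigma:X\to\Gamma$. We regard $\sigma(x)$ as the coordinates of $x$ relative to its *anchor* $x\sigma(x)^{-1}$. The neighbors of $z$ describe $z$ by the elements of
$$
\mathcal L(z)=\{\sigma(zg^{-1})g:g\in B_R\}.
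$$
The *multiplicity* of $\sigma$ is $\max_z|\mathcal L(z)|$.

**Lemma B.1 (Tables from unrollings).** If $\Gamma\le GL_n(\mathbb R)$ and $X$ has an unrolling of multiplicity at most $m$, then $w(X,R)\le\binom{2m+n+1}{n+1}$.

*Proof.* Take $v$ as in Proposition 3 and an injection $\iota:X\to\{1,\dots,|X|\}$. Define
$$
\xi(z,h)=(vh,\ \iota(zh^{-1}))\in\mathbb R^{n+1}.
$$
This map is injective on $X\times\Gamma$. Moreover, $\xi(xg,hg)$ is the image of $\xi(x,h)$ under a linear map that depends only on $g$.

Let $a_x$ list all monomials of degree at most $2m$ in $\xi(x,\sigma(x))$. Let $M_g$ be the induced linear map on monomials. Let $c_z$ be the coefficient vector of
$$
P_z(\xi)=-\prod_{h\in\mathcal L(z)}\|\xi-\xi(z,h)\|^2 .
$$
Then $\langle M_ga_x,c_z\rangle=P_z(\xi(xg,\sigma(x)g))$. For $g\in B_R$, this is zero when $z=xg$ and negative otherwise. ∎

We build unrollings from independent uniform labels $\omega(x)\in[0,1]$. A *local rule* with finite window $W\subset\Gamma$ computes an element $\phi(x)\in W$ as a fixed measurable function of $(\omega(xh))_{h\in W}$. It proposes the anchor $x\phi(x)$. Call $x$ *$m$-coherent* if
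$$
|\{g\phi(xg):g\in B_{2R}\}|\le m .
$$
On $\Gamma$ itself, the identity is $m$-coherent exactly when the points of $B_{2R}$ propose at most $m$ anchors.

**Lemma B.2 (Unrollings from local rules).** Suppose that on $\Gamma$ the identity fails to be $m$-coherent with probability at most $\varepsilon$, and that
$$
e\,|B_{2R}W|^2\,\varepsilon^k\le1 .
$$
Then every grid of sufficiently large period has an unrolling of multiplicity at most $km$.

*Proof.* Put $W'=B_{2R}W$. When the period is large, $h\mapsto xh$ is injective on $W'$ for every $x$. The failure probability at each cell is then the same as on $\Gamma$.

Take $k$ independent labelings. The event that $x$ fails in all of them has probability at most $\varepsilon^k$. It shares labels with the corresponding event at $x'$ only if $x'\in xW'W'^{-1}$. By (Q1), we can choose the labelings so that each $x$ is $m$-coherent in some labeling $i(x)$. Set $\sigma(x)=\phi_{i(x)}(x)^{-1}$.

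Fix $z$ and $i$. Suppose some $x_0=zg_0^{-1}$ with $g_0\in B_R$ has $i(x_0)=i$. Any other such cell $x=zg^{-1}$ equals $x_0h$, where $h=g_0g^{-1}\in B_{2R}$. Therefore
$$
\sigma(x)g=(h\,\phi_i(x_0h))^{-1}g_0 .
$$
By coherence of $x_0$, this takes at most $m$ values. Summing over $i$ gives $|\mathcal L(z)|\le km$. ∎

## C Anchors on solvable lattices

**Lemma C.1 (Growth of the unipotent part).** A finitely generated, virtually solvable $\Gamma\le GL_n(\mathbb C)$ has a normal subgroup $U$ such that $\Gamma/U$ is virtually abelian and
$$
\ln|(U\cap B_J)^t|\le C_0J^b(J+\ln t)\qquad(J,t\ge1) \tag{2}
$$
for constants $C_0$ and $b$. If the entries are algebraic, we may take $b=0$.

*Proof.* In the algebraic case the entries lie in a number field. By restriction of scalars, we may then assume that they are rational.

Let $\Gamma_0$ be the intersection of $\Gamma$ with the identity component of its Zariski closure. It is normal, has finite index, and is triangularizable by (Q2). Put $U=[\Gamma_0,\Gamma_0]$. In some basis $U$ is unitriangular, so any product of $n$ matrices $u-I$ with $u\in U$ vanishes. Hence $u_1\cdots u_t$ is a sum of at most $(t+1)^n$ products, each with fewer than $n$ factors $u_i-I$.

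Let $y_1,\dots,y_b$ be the entries of the generators, and suppose every $u_i\in U\cap B_J$. Each entry of $u_1\cdots u_t$ is then an integer polynomial in $y_1,\dots,y_b$. Its degree is at most $nJ$, and its coefficients are bounded by $(t+1)^ne^{O(J)}$. Counting these polynomials gives (2).

In the rational case, let $q_0$ be a common denominator of the generators. Each entry lies in $q_0^{-nJ}\mathbb Z$ and is bounded by $(t+1)^ne^{O(J)}$. This gives (2) with $b=0$. ∎

Write $Q=\Gamma/U$, and use bars for images in $Q$. Since $Q$ is virtually abelian, $|\bar B_J|=\Theta((1+J)^a)$ for some $a\ge0$. Let $\tau(q)\in\Gamma$ be a shortest representative of $q\in Q$.

**Lemma C.2 (One anchor per coset).** Given integers $J,L\ge1$, put $E=U\cap B_{2J}$ and $\nu=|E^{2L}|$. There is a nonempty $A\subseteq E^{2L}$ with the following property. Let $o(y)$ be the point of least label in $yA\subset\Gamma$. With probability at least $1-|\bar B_J|(\ln\nu)/L$,
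$$
o(h)=o(\tau(\bar h))\qquad\text{for all }h\in B_J. \tag{3}
$$

*Proof.* The ratios $|E^{i+1}|/|E^{i-1}|$ for $i=1,3,\dots,2L-1$ have product $\nu$. Choose $i$ whose ratio is at most $\nu^{1/L}$, and put $A=E^i$.

For $u\in E$ we have $yE^{i-1}\subseteq yuA\subseteq yE^{i+1}$. So $o(yu)=o(y)$ for all $u\in E$ whenever the least label of $yE^{i+1}$ lies in $yE^{i-1}$. This fails with probability at most $1-\nu^{-1/L}\le(\ln\nu)/L$.

Every $h\in B_J$ lies in $\tau(\bar h)E$. A union bound over $y\in\tau(\bar B_J)$ finishes the proof. ∎

**Proof of Theorem 4(1).** Since $GL_n(\mathbb C)\le GL_{2n}(\mathbb R)$, Lemmas B.1 and B.2 reduce the problem to bounding $km$.

*Stage 1: the polynomial bound.* Let $x$ propose the anchor $o(x)$, and take $J=2R$. On the event (3), the points of $B_{2R}$ propose at most $m=|\bar B_{2R}|=R^{O(1)}$ anchors. By (2), some $L=R^{O(1)}$ makes the failure probability at most $1/2$. Also $\ln|B_{2R}A|=R^{O(1)}$, so Lemma B.2 applies with $k=R^{O(1)}$.

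*Stage 2: thinning the cosets.* Now assume $b=0$, and fix $R$. Join two distinct points of $Q$ if their left-invariant word distance is at most $R$. For a finite set $D\subset Q$ with distinct labels, let $I(D)$ be the greedy independent set. It is formed by scanning $D$ in increasing label order and keeping each point that has no kept neighbor.

Take a large integer $j$, and put $J=(j+2)R$ and $L=j!$. The rule at $x$ is:

1. Give each $q\in\bar B_{jR}$ the label of $o(x\tau(q))$.
2. Compute $I(\bar B_{jR})$. By maximality it meets $\bar B_R$. Let $q_x$ be its first point there, in a fixed order.
3. Propose the anchor $o(x\tau(q_x))$.

This is a local rule with window $W=B_{jR}A$.

*Stage 3: coherence.* Put $\lambda(q)=\omega(o(\tau(q)))$ for $q\in\bar B_J$. These variables are independent and identically distributed, because the sets $\tau(q)A$ are disjoint and have equal size. Consider the event that no path in $\bar B_J$ with $j$ vertices starts in $\bar B_{3R}$ and has decreasing $\lambda$. It fails with probability at most $|\bar B_{3R}||\bar B_R|^j/j!$.

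Assume this event and (3), and let $x\in B_{2R}$. By (3), the rule at $x$ computes, up to translation, the set $I(\bar x\bar B_{jR})$ for the labels $\lambda$.

Membership of a point in a greedy set is determined by the points reachable from it along decreasing paths. All decreasing paths in $\bar B_J$ from $\bar xq_x$ stay inside $\bar x\bar B_{jR}$. Hence $\bar xq_x\in I(\bar B_J)$.

Every anchor proposed in $B_{2R}$ thus has the form $o(\tau(q))$ with $q\in I(\bar B_J)\cap\bar B_{3R}$. These points $q$ are more than $R$ apart, so their number is at most
$$
m=\sup_{R\ge1}\frac{|\bar B_{4R}|}{|\bar B_{\lfloor R/2\rfloor}|}<\infty .
$$

*Stage 4: the number of repetitions.* Let $j\to\infty$ with $R$ fixed. Then $J=o(\ln L)$, so (2) gives $\nu\le L^{C_0+o(1)}$. It follows that
$$
\varepsilon\le L^{-1+o(1)},\qquad |B_{2R}W|\le|B_J|\,\nu\le L^{C_0+o(1)} .
$$
For large $j$, Lemma B.2 applies with $k=\lfloor2C_0\rfloor+1$. Neither $k$ nor $m$ depends on $R$. ∎

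*Remark.* For fixed $R$, the unrolling takes values in a fixed finite set. The table of Lemma B.1 then has entries of size $|X|^{O(1)}$ and a margin bounded away from zero. So $O(\log|X|)$ bits of precision suffice.

---

**PART II — NONSOLVABLE LATTICES**

## D Mixing forces wide tables

Let $G$ be a finite group acting on itself, and let $H\ne1$ be a normal subgroup. Let $D$ be the least dimension of a nontrivial complex representation of $H$. Fix a symmetric probability measure $\beta$ on $G$ and an integer $\ell\ge1$, and put
$$
\gamma=\left(\frac{|G|\,\beta^{*2\ell}(1)}{D}\right)^{1/(2\ell)} . \tag{4}
$$
In expectations, $x$ is uniform on $G$ and $g\sim\beta$ is independent of $x$. Function norms use the uniform probability measure.

**Lemma D.1 (Weighted mixing).** Suppose $v:G\to\mathbb R$ has mean zero on every coset of $H$. For every $u:G\to\mathbb R$ and every $\psi:(G/H)\times G\to[-1,1]$,
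$$
\big|\mathbb E[u(x)\,\psi(xH,g)\,v(xg)]\big|\le\gamma\|u\|_2\|v\|_2 .
$$

*Proof.* Define $(A_\psi v)(x)=\sum_g\beta(g)\psi(xH,g)v(xg)$. This operator commutes with left translation by $H$. Let $s$ be its norm on the functions that have mean zero on every coset.

Within that space, the $s^2$-eigenspace of $A_\psi^*A_\psi$ is a representation of $H$ with no fixed vector. Its dimension is therefore at least $D$. The entries of $A_\psi$ are bounded in absolute value by those of the symmetric matrix $A_1$. Hence
$$
Ds^{2\ell}\le\operatorname{tr}(A_\psi^*A_\psi)^\ell\le\operatorname{tr}A_1^{2\ell}=|G|\beta^{*2\ell}(1).\qquad∎
$$

Write $[y]=y/\|y\|$. The next lemma is the continuous form of Forster's rescaling.

**Lemma D.2 (Isotropic position).** If a random vector $y\in\mathbb R^r$ has a density, then $\mathbb E\,[Ty][Ty]^\top=I/r$ for some invertible $T$.

*Proof.* By compactness of the sphere, there is $\delta\in(0,1)$ such that $\Pr(|\langle v,[y]\rangle|<\delta)\le1/(2r)$ for every unit $v$. For $T\in SL_r(\mathbb R)$, the least singular value is at least $\|T\|^{-(r-1)}$. Taking $v$ to be a top right singular vector gives
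$$
\mathbb E\ln\|T[y]\|\ge\ln\delta+\tfrac12\ln\|T\| .
$$
So the left side attains its minimum on $SL_r(\mathbb R)$. Differentiating there shows that $\mathbb E\,[Ty][Ty]^\top$ is orthogonal to all traceless matrices. Its trace is one. ∎

**Proposition D.3 (Width from mixing).** A table addressing every $g\in\operatorname{supp}\beta$ has width $r\ge(2\gamma)^{-1/4}$.

*Proof.* *Stage 1: rescale each coset.* Let $\xi,\xi'$ be independent and uniform in a small ball around the origin. Since (1) consists of finitely many strict inequalities, we can choose the ball so that always
$$
\langle M_g(a_x+\xi'),\ c_{xg}-c_{z'}+\xi\rangle>0\qquad(z'\ne xg). \tag{5}
$$
Fix a coset $Z$. Let $x$ be uniform in $Z$, and let $(z,z')$ be a uniform pair of distinct points of $Z$. Lemma D.2 gives matrices $T_Z,T_Z'$ such that
$$
\kappa=[T_Z(c_z-c_{z'}+\xi)]\qquad\text{and}\qquad\alpha=[T_Z'(a_x+\xi')]
$$
both have second moment $I/r$. Define functions on $G$ by
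$$
u(x)=\mathbb E[\alpha\mid x],\qquad \Sigma(x)=\mathbb E[\alpha\alpha^\top\mid x],
$$
$$
v(z)=\mathbb E[\kappa\mid z],\qquad V(z)=\mathbb E[\kappa\kappa^\top\mid z]-I/r .
$$
The substitution $(z,z',\xi)\mapsto(z',z,-\xi)$ negates $\kappa$. Thus $v$, like $V$, has mean zero on every coset. All four functions have Euclidean or Frobenius norm at most one at each point.

*Stage 2: compare two moments.* Let $K_{Z,g}$ be $T_{Zg}^{-\top}M_g(T_Z')^{-1}$, scaled to have Frobenius norm one. Draw $x$ and $g$. Then independently draw $\alpha$ given $x$, and $\kappa$ given $z=xg$. Write $K=K_{xH,g}$ and $Y=\kappa^\top K\alpha$. By (5), $0<Y\le1$, so $\mathbb EY^2\le\mathbb EY$.

Applying Lemma D.1 to each entry, followed by Cauchy–Schwarz, gives
$$
\mathbb EY=\sum_{i,j}\mathbb E[v_i(xg)K_{ij}u_j(x)]\le\gamma\sum_i\|v_i\|_2\sum_j\|u_j\|_2\le\gamma r .
$$
For the second moment,
$$
\mathbb EY^2=\frac1r\,\mathbb E\operatorname{tr}\big(K\Sigma(x)K^\top\big)+\sum_{i,i',j,j'}\mathbb E\big[V_{ii'}(xg)K_{ij}K_{i'j'}\Sigma_{jj'}(x)\big].
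$$
The first term equals $r^{-2}$, because $\Sigma$ averages to $I/r$ on each coset. The second has absolute value at most $\gamma r^2$, by the same two inequalities. Hence $r^{-2}\le\gamma r+\gamma r^2\le2\gamma r^2$. ∎

**Proposition D.4 (Network size from mixing).** A query network of size $s\ge2$ addressing every $g\in\operatorname{supp}\beta$ satisfies $\ln(1/\gamma)\le s^{O(1)}$.

*Proof.* Construct $T_Z,\kappa,v,V$ as above, perturbing only the key differences. Put $q(x,g)=[T_{xgH}^{-\top}F(a_x,b_g)]$ and $Y=\langle\kappa,q\rangle\in(0,1]$. The inequality $\mathbb EY^2\le\mathbb EY$ becomes
$$
\frac1r\le\sum_i\mathbb E[v_i(xg)q_i]-\sum_{i,i'}\mathbb E[V_{ii'}(xg)q_iq_{i'}].
$$
So some term $\mathbb E[h(xg)f(x,g)]$ has absolute value at least $1/(2r^3)$. Here $h$ is an entry of $v$ or $V$, and $f$ is $q_i$ or $q_iq_{i'}$.

On a fixed coset, the functions $f(\cdot,g)$ belong to a class parametrized by $b_g$ and one $r\times r$ matrix. Thresholds can be tested in $s^{O(1)}$ operations, after squaring to remove the norm. By (Q6), the class has an $L^1$ net of radius $1/(4r^3)$ and size $t=\exp(s^{O(1)})$.

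Joining the nets of the different cosets gives functions $u_1,\dots,u_t:G\to[-1,1]$ and weights $\psi_l\in\{0,1\}$ with
$$
\mathbb E\Big|f(x,g)-\sum_{l=1}^t\psi_l(xH,g)u_l(x)\Big|\le\frac1{4r^3}.
$$
Lemma D.1 now gives $t\gamma\ge1/(4r^3)$. Since $r\le s$, the claim follows. ∎

## E Congruence grids

Let $\Gamma$ be a lattice with a representation in $GL_n(\mathbb C)$ whose image is not virtually solvable. The next two lemmas are standard reductions, which we include for completeness.

**Lemma E.1 (A perfect rational image).** There are a homomorphism $\pi:\Gamma\to GL_m(\mathbb Q)$ and a finitely generated $\Delta\le\Gamma$ such that the Zariski closure of $\pi(\Delta)$ is connected, perfect and nontrivial.

*Proof.* Take a nontrivial word $w_0$ in the $n$-th derived subgroup of the free group on two letters. Put $w(g,h)=w_0(g^{J_n!},h^{J_n!})$. By (Q2), $w$ is identically trivial on every virtually solvable subgroup of $GL_n(\mathbb C)$. Also by (Q2), $w(g,h)\ne I$ for some $g,h$ in the image of $\Gamma$.

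Form the $\mathbb Q$-algebra generated by the entries of the generators and the inverse of a nonzero entry of $w(g,h)-I$. Its quotient by a maximal ideal is a number field. The image of $\Gamma$ over this field still violates the law $w$, so it is not virtually solvable. Restriction of scalars gives $\pi$.

Let $\mathbf G$ be the identity component of the Zariski closure of $\pi(\Gamma)$. Its derived series stabilizes at a connected, perfect, nontrivial group $\mathbf P$. The corresponding derived subgroup $\Lambda$ of $\pi(\Gamma)\cap\mathbf G$ is dense in $\mathbf P$.

Choose a finitely generated subgroup of $\Lambda$ whose closure has maximal dimension, and let $\mathbf L$ be the identity component of that closure. Adjoining finitely many elements of $\Lambda$ does not change $\mathbf L$. Hence $\mathbf L$ is normal in $\mathbf P$, and the image of $\Lambda$ in $\mathbf P/\mathbf L$ is locally finite. By (Q2) and density, $\mathbf P/\mathbf L$ is virtually abelian. Being connected and perfect, it is trivial. Lift the chosen generators to $\Gamma$ to obtain $\Delta$. ∎

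For large primes $p$, let $\pi_p$ be the reduction of $\pi$ modulo $p$, and put $G_p=\pi_p(\Delta)$. Since $\pi(\Delta)$ is infinite, $|G_p|\to\infty$. For a finite group $G$, let $G^+$ be the subgroup generated by its Sylow $p$-subgroups.

**Lemma E.2 (Bounded index).** The index of $H_p=[G_p^+,G_p^+]$ in $G_p$ is bounded independently of $p$.

*Proof.* By the Frattini argument and the Schur–Zassenhaus theorem, $G_p$ is the product of $G_p^+$ and a subgroup of order prime to $p$. By (Q2), $G_p/H_p$ therefore has a metabelian subgroup of index at most $J_m$.

Let $\Delta_1$ be the intersection of the finitely many subgroups of $\Delta$ of index at most $J_m$. Every $G_p/H_p$ is a quotient of the single amenable group $\Delta/\Delta_1''$.

Push the uniform measure on a Følner set of this group to $G_p/H_p$, and take its square root. The result is an almost invariant unit vector whose support has bounded size. If the quotients had unbounded order, these vectors would be nearly orthogonal to the constants. That contradicts (Q3). ∎

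**Proof of Theorems 4(2) and 5.** Let $\mu$ be the lazy walk on a finite symmetric generating set of $\Delta$, contained in $B_{R_0}$. We may assume $j=\lfloor R/R_0\rfloor\ge1$.

*Stage 1: the grid.* Choose a finite-index normal subgroup $N_0\le\Gamma$ such that $\Gamma/N_0$ has period as large as desired. Write $k_0=[\Gamma:N_0]$. The grid $X=\Gamma/(N_0\cap\ker\pi_p)$ has at least the same period.

Restrict the table to the image $G$ of $\Delta$ in $X$. Let $\beta$ be the image of $\mu^{*j}$. The restricted table addresses every element of $\operatorname{supp}\beta$.

*Stage 2: representation dimensions.* Put $H=[G^+,G^+]$. This group maps onto $H_p$, and $|G|\le k_0|G_p|$. By Lemma E.2, $[G:H]$ is bounded as $p\to\infty$. In particular, $H\ne1$ for large $p$.

By (Q4), every representation of $G$ of dimension less than $(p-1)/2$ is trivial on $H$. Inducing a nontrivial representation of $H$ to $G$ therefore shows that
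$$
D\ge\frac{p-1}{2[G:H]} .
$$

*Stage 3: return probabilities.* Take $\eta$ from (Q3), and put
$$
\ell=\left\lceil\frac{m^2\ln p}{2j\ln(1/\eta)}\right\rceil .
$$
Then $\eta^{2\ell j}\le p^{-m^2}\le1/|G_p|$. A return to the identity in $G$ implies a return in $G_p$, so
$$
|G|\,\beta^{*2\ell}(1)\le|G|\big(|G_p|^{-1}+\eta^{2\ell j}\big)\le2k_0 .
$$
Substituting into (4) gives $\limsup_{p\to\infty}\gamma\le\eta^{j/m^2}$. This bound does not involve $k_0$.

There are thus grids of arbitrarily large period with $\gamma\le2\eta^{j/m^2}$. Proposition D.3 gives the exponential lower bound, and Proposition D.4 gives Theorem 5. The exponential upper bound follows from Proposition 3. ∎

---

**PART III — THE EXACT RATE**

## F Counting covers

**Proof of Theorem 6.** Put $j=\lfloor(R-1)/2\rfloor$. The group $\Gamma$ is nonelementary hyperbolic, so $|B_R|=\Theta(\lambda^R)$ for some $\lambda>1$ (Coornaert, 1993). Hence both $|B_j|$ and $|B_{\lceil R/2\rceil}|$ are $\Theta(\sqrt{|B_R|})$. Proposition 3 gives the upper bound.

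For the lower bound, suppose that a fixed semialgebraic score $\Psi$ addresses $B_R$ at width $r$ on every grid of sufficiently large period. We show that $r\ge c|B_j|$.

*Stage 1: a base grid.* Euler characteristic is multiplicative under finite covers, and a surface group maps onto a free group whose rank is its genus. So there is $\delta>0$, depending only on $\Gamma$, with the following property. There are grids $X_0=\Lambda\backslash\Gamma$ of arbitrarily large period such that $\Lambda$ maps onto a free group of rank at least $1+\delta|X_0|$. Fix one whose period exceeds both $2j$ and the threshold for $\Psi$.

*Stage 2: marked cells.* Choose a constant $K$ with $6|S|e^{-K}\le\delta/2$. Mark each cell of $X_0$ independently with probability $\min(1,K/|B_j|)$. Call a cell *covered* if it lies within distance $j$ of a marked cell. Each cell is uncovered with probability at most $e^{-K}$.

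By Markov's inequality, some marked set $V$ satisfies
$$
|V|\le\frac{3K|X_0|}{|B_j|}
$$
and leaves at most $3e^{-K}|X_0|$ cells uncovered. At most $\delta|X_0|/2$ directed edges $(y,s)\in X_0\times S$ then have an uncovered endpoint.

Grow a breadth-first forest of depth $j$ from $V$, and extend it to a spanning tree of $X_0$.

*Stage 3: many covers.* An action of $\Lambda$ on $\{1,\dots,N\}$ induces an action of $\Gamma$ on $X_0\times\{1,\dots,N\}$ of the form
$$
(y,i)s=(ys,\ \pi_{y,s}(i)).
$$
Here the permutations $\pi_{y,s}$ are the identity on the spanning tree. They are the images of the Schreier generators of $\Lambda$, so they determine its action.

A transitive action of $\Lambda$ gives a grid whose period is at least that of $X_0$. There are at least $(N!)^{\delta|X_0|}$ transitive actions: send one generator of the free quotient to a fixed $N$-cycle, and the others to arbitrary permutations.

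*Stage 4: few tables.* Let $(y,s)$ be an edge with both endpoints covered. Follow the forest from the root $v$ of $y$ to $y$, cross the edge, and continue to the root $v'$ of $ys$. This path spells an offset $g\in B_{2j+1}\subseteq B_R$ with
$$
(v,i)g=(v',\pi_{y,s}(i)).
$$
So $\pi_{y,s}$ is determined by at most $N^3$ comparisons of scores. These involve only $b_g$ and the table entries above $V$.

Let $N\to\infty$ with everything else fixed. Since $\Psi$ is semialgebraic, all these comparisons are determined by the signs of $O(N^3)$ polynomials of bounded degree in $2r|V|N+O(1)$ variables. By (Q5), they have at most $N^{(6+o(1))r|V|N}$ outcomes. Each remaining edge carries one of $N!$ permutations. Therefore
$$
(N!)^{\delta|X_0|}\le N^{(6+o(1))r|V|N}\,(N!)^{\delta|X_0|/2}.
$$
Taking logarithms and dividing by $N\ln N$ gives
$$
r\ge\frac{\delta|X_0|}{12|V|}\ge\frac{\delta}{36K}\,|B_j| .
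$$
The constant does not depend on $\Psi$ or $R$. ∎
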